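\documentclass[pre,aps,onecolumn,amsmath,amssymb,amsfonts]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\textsf{C}}
\newcommand{\D}{\textsf{D}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A linear lower bound on the number of cooperation facilitators\\
on finite-dimensional regular networks at fixed selection strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a well-mixed population playing the prisoner's dilemma, cooperation
facilitators make the fixation of cooperators likely once their density $z$
exceeds the cost-to-benefit ratio $r=c/b$. We ask how far this threshold can be
lowered by choosing the interaction network and the positions of the
facilitators. We consider $d$-regular networks of subexponential growth, such as
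lattices of any dimension, with $d$ and $0<c<b\le1$ held fixed as the population
size $N$ grows. The dynamics is the Moran process or, if $c>b^2(1-1/d)^2/8$, the
Fermi process. We prove that the threshold cannot be brought to zero: there is
$\varepsilon>0$ such that, for large $N$ and every placement of at most
$\varepsilon N$ facilitators, a single cooperator takes over with probability at
most $e^{-\varepsilon N}$. If the other individuals form a connected network, the
same holds from every state with a fixed positive fraction of defectors, and the
mean fixation time with $\ell\ge1$ facilitators is at most $Ne^{O(\ell)}$. On the
square lattice, the linear bound on $\ell$ and the exponential dependence of the
time on $\ell$ are sharp when $r<1/4$ (Moran) or $r<1/4-b/8$ (Fermi). The
well-mixed threshold can nevertheless be lowered: for large $d$ and small fixed
$b$, any density above $r/2$ suffices on suitable networks with a suitably
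placed minority of cooperators.
\end{abstract}

\maketitle

\section{Introduction}

A mechanism that promotes cooperation is of practical interest only if it does
not have to be supplied in large amounts. Evolutionary game theory allows this
amount to be quantified. In a finite population, selection is said to favor
cooperation when a single cooperator takes over with a higher probability than a
neutral mutant~\cite{Nowak04}. In this framework, Mobilia~\cite{Mobilia12} studied
the prisoner's dilemma with \emph{cooperation facilitators}: individuals who help
cooperators, give nothing to defectors, and never reproduce or change strategy.
He found that in a large well-mixed population cooperation is favored when the
density $z$ of facilitators exceeds the cost-to-benefit ratio $r$, and that its
fixation is exponentially unlikely when $z<r$. He proposed the spatial problem for
further study.

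The well-mixed analysis was later extended to other games~\cite{Mobilia13}.
Simulations on networks, with facilitators placed at random or according to
degree, showed that they have a second effect in space: they form walls that
obstruct the spread of strategies~\cite{Szolnoki14}. Without facilitators,
birth-death updating is known not to favor cooperation on regular networks, to
first order in the selection strength~\cite{Ohtsuki06,Allen19}. For site-dependent
fitness, exact results exist for special patterns~\cite{Kaveh20}, and general
patterns have recently been explored by simulation and weak-selection
expansions~\cite{Kargaran26}. As far as we know, no result limits what the
\emph{best} placement of facilitators can achieve in a large structured population
at fixed selection strength.

There is reason to hope that a vanishing density might suffice. Walls of
negligible density can cut a lattice into chambers that communicate only through
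corridors where cooperators have the advantage. The outcome is then decided by
rare events. Defectors may die out in one chamber after another, even though
selection favors them on average. We show below that this effect is real and can
halve the well-mixed threshold.

In this work we prove that, on regular networks of subexponential growth and for
the update rules and parameters specified in Sec.~II, no such design makes the
threshold vanish. Below a positive density, the conclusions of
Ref.~\cite{Mobilia12} for $z<r$ hold for every placement that leaves the players
connected: cooperators fixate with exponentially small probability, and a single
defector fixates with a probability bounded away from zero. The main difficulties
are that the placement is arbitrary and that, fitness being frequency dependent,
the usual monotone couplings and duality are not available.

Section~II defines the model, states the two main theorems and introduces the
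potential on which the proofs rest. In Sec.~III we bound the fixation probability
(Sec.~III.A) and the mean fixation time (Sec.~III.B) for arbitrary placements.
Section~IV gives examples that complement these bounds, and Sec.~V contains our
conclusions.

\section{Facilitators on regular networks: model and dynamics}

The population occupies the $N$ sites of a $d$-regular network, $d\ge3$. A fixed
set $F$ of $\ell=zN$ sites holds facilitators. The other $n=N-\ell$ sites hold
\emph{players}, who are cooperators ($\C$) or defectors ($\D$). We assume
throughout that the players form a connected subnetwork; otherwise a single
cooperator cannot take over at all. The state is the set $A$ of defectors.

Let $z_x$ be the fraction of the neighbors of $x$ that are facilitators, and $u_x$
the fraction that are cooperators or facilitators. Averaging the payoffs of
Ref.~\cite{Mobilia12} over neighbors gives the fitnesses
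\begin{equation}
f_{\C}(y)=1-c+bu_y,\qquad f_{\D}(x)=1+b(u_x-z_x),
\end{equation}
with $0<c<b\le1$ and $r=c/b$. An edge joining a defector $x$ to a cooperator $y$
is \emph{discordant}. Along each such edge, $x$ becomes a cooperator at rate
$\Psi^+$ and $y$ becomes a defector at rate $\Psi^-$, where
\begin{equation}
\Psi^+=f_{\C}(y),\quad \Psi^-=f_{\D}(x)\quad\text{(Moran)},\qquad
\Psi^\pm=\frac{1}{1+e^{\mp[f_{\C}(y)-f_{\D}(x)]}}\quad\text{(Fermi)}.
\end{equation}
On the complete graph these are the two processes of Ref.~\cite{Mobilia12}, up to
a change of clock that does not affect fixation probabilities. In both cases
$1/4\le\Psi^-\le2$ and $0<\Psi^+\le2$. We write $\phi^{\C}$ and $\phi^{\D}$ for the
probabilities that all players end up as cooperators or as defectors, and $\tau$
for the mean time until one of these events occurs.

The advantage of defectors away from the facilitators is measured by
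\begin{equation}
s=\frac c2\quad\text{(Moran)},\qquad
s=c-\frac{b^2}{8}\Big(1-\frac1d\Big)^2\quad\text{(Fermi)}.
\end{equation}
\emph{We assume $s>0$} and put $\eta=s/100$. This is no restriction for the Moran
process. For the Fermi process it holds whenever $b\le8r$. On the square lattice
it also holds for the values $b=1$, $c=0.1$ used in Ref.~\cite{Mobilia12}.

The geometry enters only through a number $M$ such that
\begin{equation}\label{M}
\sum_x e^{-\eta\,\dist(x,y)/2}\le M\quad\text{for every site }y.
\end{equation}
A family of networks has \emph{subexponential growth} if balls of radius $R$
contain at most $e^{o(R)}$ sites, uniformly in the center and in $N$. In that case
$M$ can be chosen independently of $N$. For periodic hypercubic lattices one can
take $M=(500/s)^{d/2}$.

\begin{theorem}\label{T1}
Assume $s>0$ and (\ref{M}), and let $0<\rho\le1$. There is
$\varepsilon=\varepsilon(s,d,M,\rho)>0$ such that the following holds for
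$N\ge1/\varepsilon$ and every placement of $\ell\le\varepsilon N$ facilitators that
leaves the players connected.
\begin{enumerate}
\item[i.] From every state with at least $\rho n$ defectors,
$\phi^{\C}\le e^{-\varepsilon N}$.
\item[ii.] A single defector, placed uniformly at random among the players,
fixates with probability at least $p(s,d,M,\rho)>0$.
\end{enumerate}
One has $\varepsilon\ge a\,s^6\rho^{14}d^{-7}M^{-13}$ for an absolute constant $a>0$.
\end{theorem}

\begin{theorem}\label{T2}
Assume $s>0$ and (\ref{M}). For every $\ell$, every placement that leaves the
players connected, and every initial state,
\begin{equation}\label{tau}
\tau\le48\,\eta^{-3}\,n\,\exp\big(24Md\ell/\eta^2\big).
\end{equation}
\end{theorem}

From now on, distances are measured within the subnetwork of players. This can
only increase them, so (\ref{M}) remains valid, and a ball of radius $R$ contains
at most $Me^{\eta R/2}$ players. We call a player \emph{exposed} if it is adjacent
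to a facilitator. The set $\partial F$ of exposed players has at most $d\ell$
elements.

Even far from the facilitators, a cooperator can be fitter than an adjacent
defector, so the number of defectors need not increase on average. We correct it
by a term counting pairs of neighbors, as is familiar from weak-selection
theory~\cite{Chen16}. Define an increasing affine function $g:[0,1]\to[1,3]$ as
follows. For the Moran process, $g(u)=1+bu$. For the Fermi process, $g$ agrees
with $e^{bu}$ at $u=0$ and $u=1-1/d$. On each discordant edge whose defector $x$
is not exposed,
\begin{equation}\label{edge}
\Psi^-g(u_y)\ge e^{s}\,\Psi^+g(u_x).
\end{equation}
For the Moran process this follows from $\Psi^-=g(u_x)$, $\Psi^+=g(u_y)-c$ and
$g\le2$. For the Fermi process, $\Psi^-/\Psi^+=e^{c+bu_x-bu_y}$. Convexity gives
$g(u_y)\ge e^{bu_y}$, because $u_y\le1-1/d$. Moreover
$g(u_x)\le e^{bu_x+b^2(1-1/d)^2/8}$, by Hoeffding's lemma if $u_x\le1-1/d$ and by
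convexity otherwise.

A weight $\omega$ on the players is \emph{admissible} if $0<\omega_x\le\eta$ and
$\omega_x\le e^\eta\omega_y$ for adjacent players $x,y$. Put
\begin{equation}\label{U}
U_\omega(A)=\sum_{x\in A}\omega_x\,\frac{g(1)+g(u_x)}{2},\qquad
I_\omega(A)=\sum_{\substack{xy\ \text{discordant}\\ x\in A}}\omega_x,\qquad
\omega(\partial F)=\sum_{x\in\partial F}\omega_x .
\end{equation}
All three quantities are linear in $\omega$. Let $\mathcal G$ be the generator of
the process.

\begin{lemma}\label{L1}
For every admissible $\omega$,
\begin{equation}\label{drift}
e^{U_\omega}\,\mathcal G\,e^{-U_\omega}\le-\eta I_\omega+7d\,\omega(\partial F).
\end{equation}
The last term can be dropped if the conversions of exposed defectors are
suppressed.
\end{lemma}

\emph{Proof.} When $y$ becomes a defector, $U_\omega$ increases by
\begin{equation}\label{incr}
\omega_y\,g(u_y)+\frac{g(1)-g(0)}{2d}\sum_{x\in A,\ x\sim y}(\omega_y-\omega_x).
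\end{equation}
The second term has modulus at most $2\eta\omega_y$. On a discordant edge $xy$, let
$\Delta_+$ be the increase of $U_\omega$ when $y$ is converted, and $\Delta_-$ its
decrease when $x$ is converted. Both lie in $(0,4\eta]$, and
\[
\Delta_+\ge\omega_xg(u_y)e^{-4\eta},\qquad \Delta_-\le\omega_xg(u_x)e^{2\eta}.
\]
Since $1-e^{-\Delta}\ge\Delta e^{-\Delta}$ and $e^\Delta-1\le\Delta e^\Delta$, the
edge contributes at most
\[
-\omega_x\big[\Psi^-g(u_y)e^{-8\eta}-\Psi^+g(u_x)e^{6\eta}\big]
\]
to the left side of (\ref{drift}). If $x$ is not exposed, (\ref{edge}) shows that
the bracket is at least $(e^{-8\eta}-e^{-94\eta})/4\ge\eta$, where we used
$\eta\le1/100$. If $x$ is exposed, the first term in the bracket is at least
$\eta$, and the second is at most $7$, or zero if suppressed. $\square$

We use (\ref{drift}) as follows. Define the \emph{score} of a weight $\omega$ over a
period of time as the decrease of $U_\omega$ during that period plus the time
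integral of $\eta I_\omega-7d\,\omega(\partial F)$. Suppose that the weight in use is
always admissible or zero and is changed at finitely many stopping times. By
optional stopping, up to any fixed time,
\begin{equation}\label{score}
\E\,e^{\text{total score}}\le1 .
\end{equation}

\section{Dynamics with arbitrarily placed facilitators}

\subsection{Fixation probability}

To prove Theorem~\ref{T1} we show that defectors survive for a time exponential in
$N$. By Theorem~\ref{T2}, whose proof in Sec.~III.B is independent of this
subsection, the process is absorbed much earlier, so the defectors must have won.
Survival is obtained by a block construction~\cite{Durrett95} along a tour of the
network.

\subsubsection{A chain of cells}

Put $\delta=\rho/4$ and define, in this order,
\begin{gather*}
\theta=\frac{\eta}{6dM},\qquad w=\frac{3300}{\delta},\qquad
m=\Big\lceil\frac{4(w+1)}{\theta\delta}\Big\rceil,\qquad
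R=\Big\lceil\frac2\eta\ln\frac{37M}{\delta}\Big\rceil,\\
t_0=\frac{19mMe^{\eta R}}{\eta},\qquad \chi=d\,t_0^2,\qquad
\varepsilon=\frac{1}{28d^3\eta\,t_0^3\,m}.
\end{gather*}
Substitution gives the stated lower bound on $\varepsilon$. Under the hypotheses of
Theorem~\ref{T1}, $n\ge N/2\ge m$.

Take a closed walk that traverses each edge of a spanning tree of the players
twice. Cut it into $K\le2n/m$ consecutive pieces, each of between $m$ and $2m-1$
steps. The \emph{cell} $Y_j$ is the set of sites visited by the $j$th piece. The
cells are connected, they cover the players, and consecutive cells intersect.
Moreover $m/2\le|Y_j|\le2m$, and each player lies in at most $2d$ cells. Define
\[
\omega^j_x=\theta e^{-\eta\,\dist(x,Y_j)},\qquad
\bar\omega^j=\omega^{j-1}+\omega^j+\omega^{j+1},
\]
omitting indices outside $\{1,\dots,K\}$. Let $U_j$ and $\bar U_j$ be the
corresponding potentials. By (\ref{M}),
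\begin{equation}\label{sum}
\sum_j\bar\omega^j_x\le6d\theta M=\eta,\qquad \bar U_j\le18\,\theta mM.
\end{equation}
Let $Q_j$ be the connected set of players within distance $R$ of
$Y_{j-1}\cup Y_j\cup Y_{j+1}$. Players outside $Q_j$ contribute at most
$18\theta mMe^{-\eta R/2}<\theta\delta m/2$ to $\bar U_j$. Hence
\begin{equation}\label{near}
\bar U_j\ge\theta\delta m/2\quad\Longrightarrow\quad Q_j\text{ contains a defector.}
\end{equation}

Cell $j$ is \emph{occupied} if $U_j\ge\theta\delta m$, which is the case when it
contains at least $\delta m$ defectors. It is \emph{reachable} if one of the cells
$j-1,j,j+1$ is occupied. It is \emph{good} if
$7d\,t_0\,\bar\omega^j(\partial F)\le1$, and \emph{bad} otherwise. By (\ref{sum}), the
number $B$ of bad cells satisfies
\begin{equation}\label{B}
B\le7d^2\eta\,t_0\,\ell .
\end{equation}
Put $q_j=e^{-w}$ for good cells and $q_j=1-e^{-2\chi}$ for bad cells.

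\begin{lemma}\label{L2}
Let $Z$ be a set of cells that are reachable at time $0$. The probability that no
cell of $Z$ is occupied at time $t_0$ is at most $\prod_{j\in Z}q_j$.
\end{lemma}

\emph{Proof.} It suffices to prove the bound $\prod_{j\in Z}q_j^2$ when all cells of
$Z$ are good, and when all are bad. Indeed, the probability of the intersection of
two events is at most the geometric mean of their probabilities.

\emph{Good cells.} Let $\sigma_j$ be the first time at which $Y_j\subseteq A$ or
$\bar U_j<\theta\delta m/2$, or $t_0$ if that is earlier. There are two ways for
cell $j$ to be unoccupied at time $t_0$.

In the first, $Y_j\not\subseteq A$ at time $\sigma_j$. Then the score of
$\bar\omega^j$ over $[0,\sigma_j]$ is at least $\theta\delta m/2-1$. This is clear if
$\bar U_j$ has fallen below $\theta\delta m/2$, since it started at
$\theta\delta m$ or more. Otherwise $\sigma_j=t_0$. By (\ref{near}), $Q_j$ then
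contains a discordant edge at all times, so
$I_{\bar\omega^j}\ge\theta e^{-\eta R}$. By (\ref{sum}), the score is at least
\[
-18\theta mM+\eta\theta e^{-\eta R}t_0-1=\theta mM-1\ge\theta\delta m/2-1.
\]

In the second, $Y_j\subseteq A$ at time $\sigma_j$, and $U_j$ then falls from at
least $\theta m/2$ to less than $\theta\delta m$. As $\delta\le1/4$, the score of
$\omega^j$ over $[\sigma_j,t_0]$ is at least $\theta\delta m/2-1$.

Fix one of the $2^{|Z|}$ assignments of these two alternatives to the cells of $Z$,
and add up the corresponding weights, each over its own period. By (\ref{sum}),
the sum is always admissible or zero. Hence (\ref{score}) and Markov's inequality
apply. Summing over the assignments gives the bound
$(2e^{1-\theta\delta m/2})^{|Z|}\le e^{-2w|Z|}$.

\emph{Bad cells.} Construct the process from independent Poisson clocks of rate $2$
with uniform marks in $[0,2]$. There is one $\C$-clock and one $\D$-clock for each
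ordered pair of adjacent players. A ring transmits the corresponding strategy from
the first player to the second if the first holds it, the second does not, and the
mark is below the current rate.

We have $|Q_j|\le6mMe^{\eta R/2}\le t_0/4$. Fix a walk of fewer than $4|Q_j|$ steps
that goes twice around a spanning tree of $Q_j$. Let $E_j$ be the event that no
$\C$-clock aimed at $Q_j$ rings before $t_0$ and that, for each $i$, the $\D$-clock of
the $i$th step rings during $[i-1,i]$ with a mark below $1/4$. Then
\begin{equation}\label{force}
\Prob(E_j)\ge e^{-2d|Q_j|t_0}\,5^{-4|Q_j|}\ge e^{-\chi}.
\end{equation}
If $Q_j$ contains a defector at time $0$ and $E_j$ occurs, then $Q_j\subseteq A$ at
time $t_0$. By (\ref{near}), this applies to every reachable cell.

Each player lies in at most $6dMe^{\eta R/2}\le dt_0$ of the sets $Q_i$, so each
$Q_j$ meets at most $\chi$ of them. Thus $Z$ contains at least $|Z|/\chi$ cells with
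disjoint sets $Q_j$. Their events $E_j$ are independent, and the probability that
none occurs is at most
\[
(1-e^{-\chi})^{|Z|/\chi}\le\Big(1-\frac{e^{-\chi}}{2\chi}\Big)^{2|Z|}
\le(1-e^{-2\chi})^{2|Z|}.\qquad\square
\]

\subsubsection{Comparison with oriented percolation}

Declare each point $(j,t)$ of $\{1,\dots,K\}\times\mathbb Z$ \emph{open},
independently, with probability $1-q_j$. Given a set $\zeta_0$ of columns, let
$\zeta_{t+1}$ be the set of $j$ such that $(j,t+1)$ is open and $\zeta_t$ meets
$\{j-1,j,j+1\}$. Let $W_t$ be the random set of $j$ for which the process started
from $\{j\}$ is nonempty at step $t$. Then
\begin{equation}\label{void}
P_t(X):=\Prob(\zeta_t=\emptyset\mid\zeta_0=X)=\Prob(W_t\cap X=\emptyset).
\end{equation}

Let $\xi_t$ be the set of occupied cells at time $t\,t_0$, and take $\zeta_0=\xi_0$.
For any fixed set $W$, Lemma~\ref{L2} applied to the reachable cells of $W$ gives
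$\Prob(\xi_1\cap W=\emptyset)\le\Prob(\zeta_1\cap W=\emptyset)$. Averaging over an
independent copy of $W_t$ yields $\E P_t(\xi_1)\le P_{t+1}(\xi_0)$ for every
initial state. Iterating with the Markov property of the set of defectors gives
\begin{equation}\label{compare}
\Prob(\text{the defectors are extinct at time }Tt_0)
\le\Prob(\xi_T=\emptyset)\le P_T(\xi_0).
\end{equation}
No monotonicity of the game dynamics has been used.

\subsubsection{Percolation with defective columns}

We need an estimate in which each bad column costs only a constant factor,
wherever it lies. For the continuous-time contact process in a periodic
environment, a survival criterion of this multiplicative form is due to
Liggett~\cite{Liggett92}. We prove the discrete, finite-volume version that we need.
The scheme of merging and discarding is modeled on the strong-disorder
renormalization of Ref.~\cite{Hooyberghs03}; for rigorous multiscale arguments with
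columnar defects, see Refs.~\cite{Bramson91,Hoffman05}.

\begin{lemma}\label{L3}
Let $q_1,\dots,q_K\in[0,1)$ and $H=\sum_j[1-\ln(1-q_j)]$. If $w\ge9$ and
$q_j\le e^{-w}$ for all $j\in X$, then for every integer $T\ge1$,
\[
P_T(X)\le T\exp\big(-w|X|/2+160H\big).
\]
\end{lemma}

\emph{Proof.} A \emph{path} is a sequence of open points $(\gamma_t,t)$, at
consecutive times, with $|\gamma_{t+1}-\gamma_t|\le1$. The pointwise minimum and
maximum of two paths are paths. Hence, if $\gamma\le\gamma'$ at one time and
$\gamma\ge\gamma'$ at another, one can \emph{switch} from either path to the other
between these times.

A \emph{strip} is an interval of columns. A \emph{vertical crossing} of a strip over
an interval of time is a path that covers this interval, stays in the strip, and
starts in a column of $X$. For an integer time scale $L$ we use two notions.
\begin{itemize}
\item A strip has \emph{strength} $v$ if, for each integer $k\ge1$, it lacks a
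vertical crossing over $kL$ given consecutive times with probability at most
$ke^{-v}$.
\item Let $S$ lie to the left of $S'$, and call the smallest strip containing both
their \emph{hull}. A \emph{link of cost $h$} assigns a window of times $[a_j,a_j+L)$
to each column of the hull. We require that $a_j$ be constant on $S$ and on $S'$,
that $\max a_j-\min a_j\le e^hL$, and that with probability at least $e^{-h}$ the
windows contain a path from the leftmost to the rightmost column of the hull.
\end{itemize}
We apply three operations to strips and links.

\emph{Stretching.} Multiplying $L$ by an integer $k$ lowers each strength by at most
$\ln k$. If $k=21>e^3$, the lengthened windows of a link contain $21$ independent
translates of the old ones. They therefore contain a path with probability at
least $e^{-1}\min(1,21e^{-h})$, and the cost becomes $1+\max(h-3,0)$.

\emph{Merging.} Suppose that two strips of strengths $v_1,v_2\ge2$ are joined by a
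link of cost $1$, and put $v=v_1+v_2$. Then their hull has strength $v-2\ln v-7$.

To see this, divide time into epochs of length $4\lceil3v\rceil L$. Each epoch
contains $\lceil3v\rceil$ disjoint translates of the link. It thus lacks a
left-to-right crossing of the hull with probability at most $e^{-v}$. By time
reversal the same bound holds for right-to-left crossings. Over two consecutive
epochs, both strips lack a vertical crossing with probability at most
$(26v)^2e^{-v}$, by independence.

If none of these failures occurs, we have a sequence of vertical crossings, each
overlapping the next during one epoch. If two successive crossings are not
strictly ordered throughout that epoch, we switch directly. Otherwise we follow
the pointwise median of the two and of a horizontal crossing in the appropriate
direction. This gives a vertical crossing of the hull over $k$ epochs, except with
probability $k(2+676v^2)e^{-v}\le ke^{7}v^2e^{-v}$.

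\emph{Chaining.} Consider successive links of costs $h_1,\dots,h_i$ whose
intermediate strips have strength at least $2$. Translate the links in time so
that, on each intermediate strip, the outgoing window immediately follows the
incoming one. Require a vertical crossing of that strip over these $2L$ times,
which has probability at least $1-2e^{-2}>e^{-1}$. The paths of the two links each
traverse the strip, so switching joins them through the vertical crossing.

All these events are increasing, and increasing events of independent variables
are positively correlated~\cite{Harris60}. The whole chain is therefore traversed
with probability at least $e^{-h}$, where $h=\sum_k(h_k+1)$. The starting times of
the windows differ by at most $\sum_k(e^{h_k}+1)L\le e^hL$.

\emph{The rounds.} Start with $L=1$ and with the columns of $X$ as strips of strength
$w$. Join consecutive ones, $i<j$, by a diagonal link of cost
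$\sum_{k=i}^j[1-\ln(1-q_k)]$. These costs sum to at most $2H$. While at least two
strips remain, perform the following round, at the start of which all strengths
are at least $6$.
\begin{enumerate}
\item Call a link \emph{easy} if its cost is at most $3$, and \emph{hard} otherwise.
Stretch by $21$ and lower all strengths by $4$. Easy links now have cost $1$.
\item Choose at least half of the easy links, no two of them consecutive, and merge
the two strips of each chosen link.
\item Multiply $L$ by $5$ and lower all strengths by $2$. Discard the strips whose
strength is now below $6$.
\item Join consecutive surviving strips by chaining all the links of step 1 that
lie in their hull, through the strips of step 1.
\end{enumerate}
Step 4 does give links at the new scale. Indeed, on each column, and on the whole
of a merged strip at either end, the windows used fit in an interval of at most
$e+2<5$ time units of step 1.

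Let $\Phi$ be the sum of $h+8$ over all links. Consider a round with $k_h$ hard
links and $k_e$ easy links, of which $k_m\ge k_e/2$ are chosen. A chosen link is used
in at most two chains and contributes at most $4$ to the new costs. Any other link
is used at most once, and contributes at most $2$ if easy and $h-1$ if hard. The
number of links falls by at least $k_m$. Hence $\Phi$ changes by at most
\[
-k_h+2(k_e-k_m)+4k_m-8k_m\le-(k_h+k_e).
\]
Initially $\Phi\le2H+8|X|\le10H$. So the procedure stops, and the number of links
summed over all rounds is at most $10H$. The number of strips summed over all
rounds is at most $20H$.

We can now bound the loss of total strength. Steps 1 and 3 lower it by at most
$120H$ altogether, and discarding lowers it by at most $6|X|$. A merger in round $k$
has $v\le2^kw$, so it loses at most $2k+2\ln w+7$. There are at most $|X|$ mergers.
The number of mergers from round $k$ onward is at most the number of links in round
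$k$, so the sum of $k$ over all mergers is at most $10H$. As $|X|\le H$ and
$2\ln w\le w/2$, the final total strength is at least
\[
|X|(w-2\ln w)-153H\ge w|X|/2-160H.
\]
If no strip remains, this number is not positive and the claim is trivial.
Otherwise one strip remains, and a vertical crossing of it over the times
$1,\dots,TL$ implies $\zeta_T\neq\emptyset$. $\square$

\subsubsection{Proof of Theorem \ref{T1}}

Put $\nu=n/m$ and $T=\lceil e^{12\nu}\rceil$. By (\ref{B}) and the choice of
$\varepsilon$,
\[
2\chi B\le14d^3\eta\,t_0^3\,\ell\le\nu .
\]
Hence $B\le\delta\nu/2$ and $H\le2K+2\chi B\le5\nu$. Lemma~\ref{L3} gives
\begin{equation}\label{final}
P_T(X)\le Te^{-825\nu+800\nu}\le2e^{-13\nu}
\end{equation}
for every set $X$ of at least $\delta\nu/2$ good cells.

Since $t_0\ge19M/\eta$, we also have $24Md\ell/\eta^2\le\nu$. By Theorem~\ref{T2},
Markov's inequality and $n/t_0\le\nu\le e^\nu$, from every state
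\begin{equation}\label{absorbed}
\Prob(\text{no fixation by time }Tt_0)\le48\eta^{-3}e^{-10\nu}.
\end{equation}
Finally, $N\ge1/\varepsilon$ gives $\nu\ge14d^3\eta t_0^3\ge\ln(50\eta^{-3})$.

(i) Suppose that there are at least $4\delta n$ defectors. The unoccupied cells
contain at most $\delta mK\le2\delta n$ of them. Hence at least $\delta\nu$ cells are
occupied, and at least $\delta\nu/2$ of these are good. By (\ref{compare}),
(\ref{final}) and (\ref{absorbed}),
\[
\phi^{\C}\le2e^{-13\nu}+48\eta^{-3}e^{-10\nu}\le e^{-9\nu}\le e^{-\varepsilon N}.
\]

(ii) Sum (\ref{final}) over the at most $2^K\le e^{2\nu}$ choices of $X$, and use
(\ref{void}). With probability at least $3/4$, fewer than $\delta\nu/2$ good cells
lie outside $W_T$. In that case the cells outside $W_T$, good or bad, contain at
most $2\delta n\le n/2$ players. Choose for each player $x$ a cell $j(x)$ containing
it. The average over $x$ of $\Prob(j(x)\in W_T)$ is then at least $3/8$.

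By (\ref{force}), which holds for every cell, a single defector at $x$ makes cell
$j(x)$ occupied at time $t_0$ with probability at least $e^{-\chi}$. By
(\ref{compare}) and (\ref{absorbed}), the defectors then fixate with probability at
least $\Prob(j(x)\in W_T)-1/8$. Averaging over $x$ gives the claim with
$p=e^{-\chi}/4$. $\square$

\subsection{Mean fixation times}

We now prove Theorem~\ref{T2}. Bounding absorption times through the drift of a
potential is standard for the Moran process with constant fitness~\cite{Diaz14}. Here
we must also pay for neutralizing the facilitators.

Start from any state with at least one defector, and consider the modified process
in which exposed defectors are never converted. By Lemma~\ref{L1}, $e^{-U_\omega}$ is
a supermartingale for every admissible $\omega$. Since $1-e^{-\Delta}\le\Delta$, the
drift of $U_\omega$ is at least $\eta I_\omega$.

First take $\omega\equiv\eta$. Initially $U_\omega\ge\eta$. Moreover
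$U_\omega\le3\eta n$, and $I_\omega\ge\eta$ until absorption. So the mean absorption
time is at most $3n/\eta$, and the defectors fixate with probability at least
$1-e^{-\eta}\ge3\eta/4$.

Next let $J$ be the number of discordant edges whose defector is exposed. If
$\partial F$ is empty, then $J=0$. Otherwise take
$\omega_x=\eta e^{-\eta\,\dist(x,\partial F)}$. Then $U_\omega\le3\eta Md\ell$ and
$I_\omega\ge\eta J$, so
\[
\E\int_0^\infty J\,dt\le3Md\ell/\eta .
\]

Apply Markov's inequality to both expectations. With probability at least
$\eta/4$, the defectors fixate by time $12n/\eta^2$ and
$\int J\,dt\le12Md\ell/\eta^2$. The suppressed transitions have total rate at most
$2J$. The original process can therefore be coupled to the modified one so that,
given the modified trajectory, they coincide with probability at least
$\exp(-2\int J\,dt)$.

Hence, from every state, the original process is absorbed within time $12n/\eta^2$
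with probability at least $(\eta/4)\exp(-24Md\ell/\eta^2)$. Repeating the attempt
gives (\ref{tau}). $\square$

\section{Dynamics with well-placed facilitators}

In this section $U$ denotes the potential (\ref{U}) with $\omega\equiv1$ and with an
affine function $g$ specified in each case. By (\ref{incr}), $U$ increases by exactly
$g(u_y)$ when $y$ becomes a defector.

\subsection{Fixation probability}

We first show that the linear order in Theorem~\ref{T1} is attained.

\begin{proposition}\label{P1}
Consider periodic square lattices whose side is a multiple of $5$. Let $0<r<1/4$
for the Moran process, or $9b/128<r<1/4-b/8$ for the Fermi process. The least
number of facilitators for which a single randomly placed cooperator can fixate
with probability greater than $1/n$ is $\Theta(N)$.
\end{proposition}

\emph{Proof.} The lower bound follows from Theorem~\ref{T1}. For the upper bound,
place facilitators at the sites $(i,j)$ with $i+2j\equiv0\pmod5$. Each player then
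has $z_x=1/4$. No two facilitators touch, even diagonally, so the players are
connected.

Take $g(u)=1+b(u-1/4)$ for the Moran process and $g(u)=1+(e^b-1)u$ for the Fermi
process. In both cases $1\le g(u_x)\le3$. The computation that gave (\ref{edge}) now
gives $\Psi^+g(u_x)\ge e^{s'}\Psi^-g(u_y)$ on every discordant edge, with
$s'=\ln[1+(b/4-c)/2]>0$ and $s'=b/4-c-b^2/8>0$, respectively. For $\lambda=s'/6$ it
follows that
\[
\Psi^-\big(e^{\lambda g(u_y)}-1\big)\le\Psi^+\big(1-e^{-\lambda g(u_x)}\big).
\]
So $e^{\lambda U}$ is a supermartingale, and $\phi^{\C}\ge1-e^{-\lambda}$ from any
state containing a cooperator. $\square$

The next example shows that Theorem~\ref{T1} would be false with the well-mixed
threshold $r$ in place of $\varepsilon$, and indeed with any number above $r/2$. The
same corridor of facilitated sites defeats two separate groups of defectors.

\begin{proposition}\label{P2}
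Let $0<r<1$ and $z_0>r/2$. For either process there are $d$ and $b_0>0$ with the
following property. For each $b\le b_0$, with $c=rb$, there are $d$-regular networks
of uniformly linear growth, with $N\to\infty$, and initial states on them such that
$\phi^{\C}\to1$. In these states, facilitators and cooperators each occupy fewer
than $z_0N$ sites.
\end{proposition}

\emph{Proof.} Let $d$ be odd and large. The \emph{corridor} is a path of $k$ players,
where $d$ divides $k$. Divide it into groups of $d$ consecutive sites, and join each
group completely to its own $d-2$ facilitators.

Attach a \emph{chamber} of $k'$ players to each end of the corridor by one edge. A
chamber is a chain of copies of the complete graph on $d+1$ sites, each with one
edge removed, joined by single edges at the sites of degree $d-1$. The chain is
closed by a complete graph on $d+2$ sites from which a two-edge path and a perfect
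matching of the remaining sites have been removed. The resulting network is
$d$-regular. Initially the corridor holds cooperators and the chambers hold
defectors.

Follow the maximal run of cooperators in the corridor that descends from the
initial one, until the time $\sigma$ at which its length drops to $1$. Let $X_1$ and
$X_2$ be the numbers of corridor sites to its left and to its right. Inside the
corridor, $f_{\C}\ge1-c+b(1-2/d)$ and $f_{\D}\le1+2b/d$. Hence $X_1$ and $X_2$ are
dominated by two independent birth-death chains on the nonnegative integers, with
birth rate $2$ at the origin and constant rates elsewhere. The ratio of their death
rate to their birth rate is $e^\mu$, where
\[
\mu=b(1-r-4/d)+O(b^2)>0 .
\]
Their stationary law $\pi$ does not depend on $k$, and $\pi(i)=O(e^{-\mu i})$.

Put $T=e^{(1-b)\mu k}$. By comparison with the stationary chains,
$\Prob(\sigma\le T)=O(kTe^{-\mu k})\to0$. By the ergodic theorem, with probability
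tending to one, each chain also spends a time at least $\pi(0)T/2$ at the origin
before $T$.

Let $A_1$ be the set of defectors to the left of the run, and let $U=U(A_1)$ with
$g(u)=1+bu$. Before $\sigma$, no site is adjacent to defectors from both sides of
the run. On each discordant edge,
$\ln(\Psi^-/\Psi^+)\le c+b(u_x-u_y)+O(b^2)$. We can therefore choose
$\lambda=c+O(b^2)$ such that
\begin{align*}
\Psi^+\big(e^{\lambda g(u_x)}-1\big)-\Psi^-\big(1-e^{-\lambda g(u_y)}\big)
&\ge(1-e^{-\lambda})\big[e^\lambda\Psi^+g(u_x)-\Psi^-g(u_y)\big]\ge\kappa,
\end{align*}
with $\kappa>0$ independent of $k$. Thus $e^{-\lambda U}$ has drift at least
$\kappa e^{-\lambda U}$ while $A_1\neq\emptyset$, and
\[
\kappa\,\E\int_0^\sigma e^{-\lambda U}\,\mathbf 1_{\{A_1\neq\emptyset\}}\,dt\le1 .
\]
When $X_1=0$ we have $U\le(1+b)k'$. The probability that $\sigma>T$ and $A_1$ is
still nonempty at time $T$ is therefore $O(e^{\lambda(1+b)k'}/T)+o(1)$. The same
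holds on the right.

It follows that $\phi^{\C}\to1$ if $k'$ is the largest possible chamber size with
$\lambda(1+b)k'\le(1-2b)\mu k$. As $k\to\infty$, then $b\to0$, then $d\to\infty$, we
have $k'/k\to(1-r)/r$. Since $\ell=(1-2/d)k$ and $N=\ell+k+2k'$, both $\ell/N$ and
$k/N$ tend to $r/2$. $\square$

\subsection{Mean fixation times}

Reference~\cite{Mobilia12} found that facilitators prolong the coexistence of the two
strategies, with mean fixation times that remain linear in $N$. On a lattice the
prolongation can be exponential in $\ell$, as large as Theorem~\ref{T2} allows up to
the constant in the exponent.

\begin{proposition}\label{P3}
Consider the periodic square lattice with $s>0$ and $r<1/4$. There are constants
$a',\varepsilon',\ell_0>0$, depending only on $b$ and $c$, with the following
property. If $\ell_0\le\ell\le\varepsilon'N$, then $\tau\ge e^{a'\ell}$ for some
initial state and some placement of at most $\ell$ facilitators that leaves the
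players connected.
\end{proposition}

\emph{Proof.} Fold an induced path of $k$ players back and forth inside a square of
area $O(k)$, and fill the rest of the square with facilitators. Do this so that the
path communicates with the other players by a single edge, at one of its ends. With
at most $\ell$ facilitators we can take $k\le\ell$ proportional to $\ell$. Start with
cooperators on the path and defectors elsewhere.

Let $Z$ be the length of the run of cooperators that starts at the closed end. For
$0<Z<k$, the edge at the front of the run has $f_{\C}=1-c+3b/4$ and
$f_{\D}\le1+b/2$. Since $r<1/4$, it has $\Psi^+\ge e^\mu\Psi^-$ for a constant $\mu>0$.
So $e^{-\mu Z}$ is a supermartingale in this range, and an excursion from $Z=k$
reaches $0$ with probability at most $e^{-\mu(k-1)}$.

Excursions begin at rate at most $2$. The cooperators are therefore still present
at time $e^{\mu(k-1)}/8$ with probability at least $3/4$. By Theorem~\ref{T1} with
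$\rho=1/2$, they fixate with probability at most $1/2$ if $\varepsilon'$ is small
enough. Hence $\tau\ge e^{\mu(k-1)}/32$. $\square$

\section{Summary and conclusion}

We have asked how far the well-mixed condition $z>r$ of Ref.~\cite{Mobilia12} can be
relaxed by spatial design. For regular networks of fixed degree and subexponential
growth, with connected players and fixed payoffs such that $s>0$, the findings are
as follows.
\begin{enumerate}
\item[i.] A positive density of facilitators is necessary, however they are placed.
Below it, a single cooperator fixates with exponentially small probability, while a
randomly placed defector fixates with a probability bounded away from zero. On the
square lattice, in the range of Proposition~\ref{P1}, the optimal number of
facilitators is of order $N$.
\item[ii.] The well-mixed constant can be improved. For large $d$ and small fixed
$b$, any density above $r/2$ lets a well-placed minority of cooperators take over a
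suitable network.
\item[iii.] The mean fixation time is at most linear in $N$ times an exponential in
$\ell$, and the exponential is needed on the square lattice when $r<1/4$.
\end{enumerate}

On lattices our lower bound on the density is a power of $s$. We have not optimized
it, and the exact optimal density remains unknown. The theorems give no linear bound
when the selection strength tends to zero as $N$ grows, and they do not cover the
Fermi process with $s\le0$. It also remains open whether a positive density is
necessary on all regular networks of bounded degree, including those of exponential
growth.

\end{document}
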